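# The Number of Platform Track Changes Forced by a Late Train

Claude

*Autonomous unpublished manuscript*

## Abstract

Delay management with station capacities avoids knock-on delays by sending trains to other platform tracks. We ask how many such platform track changes a late train can force. Consider a station with $P$ interchangeable tracks, of which at least $s\ge1$ are free at all times, and suppose that the occupation times differ by at most a constant factor. Let $d=\max\{2,P/s\}$. We show that $O(d^2\log d)$ changes per late train suffice. At a fixed peak utilization below one, this bound depends neither on the size of the station nor on the length of the timetable. One late train can force $\Omega(d^2)$ changes, and for $k$ simultaneous late trains with $\log d\le k\le s$ the worst case is $\Theta(kd^2)$. Periodic timetables behave much better. If each track serves a bounded number of trains per period, the worst case for one late train is
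$$\Theta\Big(d\,\sqrt{\log_2 d}\;2^{\sqrt{2\log_2 d}}\Big).$$

**Keywords:** Delay management, platform assignment, periodic timetables, interval graphs, recoloring

## 1 Introduction and Motivation

A late train may block a platform track that was promised to another train. The dispatcher can then let the second train wait or send it elsewhere. Dollevoet et al. (2012, 2015) included this choice in delay management and studied the trade-off between passenger delay and the number of platform track changes. In the experiments of their 2012 report, the unrestricted model made hundreds of changes, although a budget of three to nine changes already gave the best delay found. This raises the question of what governs the budget that is really needed.

A small example shows why the answer is not obvious. A station has three tracks and a half-hourly timetable. Track 1 is idle from minute 0 to 10, track 2 from 10 to 20, and track 3 from 20 to 30. Each track serves one train in its remaining 20 minutes. Now let the train that should leave track 1 at minute 0 stay until minute 30.

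- With the planned assignment, the next train on track 1 waits for 20 minutes.
- If nobody is to wait, the train entering at minute 10 must take track 2. The train entering at minute 20 must then take track 3, so the train entering at minute 30 loses its track as well.
- If this third train is sent to track 2, the plan is restored. If it is sent to track 1, the changes continue.

One conflict thus displaces a whole chain of trains and leaves the tracks permuted. Undoing the permutation takes time, and further trains change tracks in the meantime.

This paper bounds the number of changes needed to avoid all knock-on delays at a station. Let $s\ge 1$ of the $P$ tracks be free at all times, let the occupation times lie within a constant factor of each other, and put
$$d=\max\{2,P/s\},\qquad \Phi(d)=d\,\sqrt{\log d}\;2^{\sqrt{2\log d}},$$
where $\log$ is the binary logarithm. Table 1 collects the results.

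| Timetable | Late trains | Always sufficient | Sometimes necessary |
|---|---|---|---|
| arbitrary | one | $O(d^2\min\{s,\log d\})$ | $\Omega(d^2)$ |
| arbitrary | $k\le s$, simultaneous | $O(d^2\min\{s,k+\log d\})$ | $\Omega(kd^2)$ |
| periodic, $O(1)$ trains per track and period | one | $O(\Phi(d))$ | $\Omega(\Phi(d))$ |

Table 1: The number of platform track changes. The lower bounds hold for every $s$ and every sufficiently large $d$ divisible by 8.

We make three contributions. First, we give a bound that depends on the station only through its peak utilization $1-s/P$. Second, we show that the quadratic dependence on $d$ cannot be avoided. Third, we determine the worst case for one late train in a periodic timetable up to a constant factor. It is smaller than $d^{1+\varepsilon}$ for every $\varepsilon>0$, but larger than $d$ times any power of $\log d$. The periodic upper bound needs free tracks only while the late train is present. Under this weaker assumption, the worst case with $m$ trains per track and period is $\Theta(m\Phi(d))$.

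Section 2 discusses earlier work and Section 3 states the problem. Arbitrary timetables are treated in Section 4. Sections 5 and 6 prove the upper and the lower bound for periodic timetables. Section 7 lists what remains open.

## 2 Literature Review

Delay management was formulated as an integer program by Schöbel (2001) and extended to limited track capacity by Schachtebeck and Schöbel (2010). Dollevoet et al. (2012, 2015) added a dynamic platform assignment, used its relation to the coloring of interval graphs, and introduced a budget on the number of platform track changes. Their study of this budget is computational. We know of no worst-case bounds for it in the railway literature.

In graph terms, we repair a given coloring by recoloring few vertices. Garnero et al. (2018) study the complexity of this problem. Closest to our question is the work of Bosek et al. (2020). They maintain a coloring of a unit interval graph with one spare color, using $O(P^2)$ recolorings per update. Without a spare color, the number of recolorings per update can grow linearly with the number of intervals (Bosek and Zych-Pawlewicz, 2022).

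Halldórsson and Konrad (2020) show that spare colors allow two colorings of an interval graph to be joined over a short distance; see also Lemma 9 of Konrad and Zamaraev (2018). Our Lemma 1 is a version of that fact. Applied to the whole station it gives $O(P^2/s)$ changes, so the term $s$ in the minima of Table 1 is not new. That bound grows linearly in $P$ at fixed utilization. We remove this growth by working on a random sample of the tracks, analyzed in the manner of Clarkson and Shor (1989). Our lower bounds concern a given plan, and do not apply to algorithms that choose their own coloring from the start.

Our periodic bounds are related to reversible pebbling. The recursion in Section 5 adapts the idea of Bennett (1989) to keep a few checkpoints and undo the work between them; see also Knill (1995). For parallel reversible pebbling of a path with $n$ nodes, Blocki et al. (2022) obtain space-time cost $O(n2^{2\sqrt{\log n}})$. Blocki et al. (2025) prove the lower bound $n2^{(\sqrt2-o(1))\sqrt{\log n}}$ on the cumulative cost. Our problem has different moves: tracks are distinguishable, they are exchanged rather than created and erased, and they can travel far in one direction within a single period. We therefore prove all bounds directly. The use of two involutions in Lemma 1 is familiar from permutation routing (Alon et al., 1994).

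## 3 Problem Formulation

### 3.1 Counting platform track changes

We consider one station with $P$ platform tracks, each of which can serve every train. Train $i$ has a planned track $p(i)$ and a planned *occupation interval* $[h_i,h_i')$ from its enter time to its leave time. There may be infinitely many trains. An assignment of trains to tracks is *feasible* if trains on the same track have disjoint intervals. The planned assignment is feasible for the planned intervals.

In the *disposition timetable*, $k$ trains are *late*. They have new intervals $[\tilde h_i,\tilde h_i')$ with $\tilde h_i\ge h_i$ and $\tilde h_i'\ge h_i'$. The other trains are *punctual* and keep their intervals. Time is scaled so that all intervals have length at least 1. We study
$$C^*=\min\ \big|\{i:\ \text{train } i \text{ is not assigned to } p(i)\}\big|,$$
where the minimum is over all feasible assignments for the disposition timetable. This is the smallest budget in constraint (24) of Dollevoet et al. (2012) with which the disposition timetable can be run at the station, if every change counts once. The delays are known in advance, so trains that precede a late train may also be moved.

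The plan is *periodic* if a shift by some $T>0$ maps the set of planned intervals of each track onto itself.

### 3.2 Lanes and swaps

A *lane* is a set of trains with disjoint intervals. A *gap* of a lane is a maximal closed interval that meets the interior of none of these intervals. A gap may be a single point.

Suppose that the trains are partitioned into as many lanes as there are tracks, and that the lanes hold distinct tracks. Two lanes may *swap* their tracks at time $t$ if each has a gap containing $t$. Swaps at the same time are carried out in a specified order. We send each train to the track that its lane holds in the interior of its interval. This assignment is feasible, because overlapping trains belong to different lanes.

## 4 Arbitrary Timetables

### 4.1 A repair on a sample of the tracks

We first show that spare tracks allow any two assignments to be joined within a bounded time.

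**Lemma 1.** *Consider $q$ tracks and trains with intervals of length at most $\rho$. Let $\sigma\ge1$ be an integer and let $t_1-t_0\ge(9+3q/\sigma)\rho$. Suppose that at most $q-\sigma$ trains are present at any time in $[t_0,t_1]$. Then every feasible assignment of the trains whose intervals are not contained in $(t_0,t_1)$ extends to all trains.*

*Proof.* Consider the trains that meet $[t_0,t_1]$. At most $q-\sigma$ of them are present at any time, also outside this window. Since interval graphs are perfect, they can be partitioned into $q-\sigma$ lanes. Add $\sigma$ empty lanes.

Among these trains, those with a prescribed track are the ones present at $t_0$ or at $t_1$. For $j=0,1$, choose a bijection $\beta_j$ from lanes to tracks that agrees with the prescription at $t_j$. It suffices to turn $\beta_0$ into $\beta_1$ by swaps within $(t_0,t_1)$.

Call a closed interval of length $\rho$ a phase. Every phase meets a gap of every lane. The permutation that we need is a product of two involutions, and we realize each of them as follows. All transpositions that involve an empty lane are done in one phase. A transposition of two other lanes $u,v$ is done in three phases by the swaps $(e,u),(e,v),(e,u)$, where $e$ is an empty lane. This returns its track to $e$, and $\sigma$ such transpositions can run in parallel. We need at most $2(1+3\lceil q/(2\sigma)\rceil)\le8+3q/\sigma$ consecutive phases, and these fit into $(t_0,t_1)$. □

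Lemma 1 may move every train in the window. We therefore apply it to few tracks only.

**Theorem 1.** *Suppose that all intervals of the disposition timetable have length in $[1,\rho]$ and that at most $P-s$ trains are present at any time, where $s\ge1$.*

*(a) If the new intervals of the $k$ late trains lie in a window of length $\rho d$, then*
$$C^*=O\big(\rho d^2\min\{s,\,k+\log(\rho d)\}\big).$$

*(b) For arbitrary $k$ late trains, $C^*=O\big(k\rho d^2\min\{s,\log(\rho d)\}\big)$.*

*Proof.* For (a), choose $t_0$ and $t_1=t_0+L$ with $L=30\rho d$ such that the late trains lie in $(t_0,t_1)$. Let $\mu$ be the least multiple of 4 with $\mu\ge4k$ and $\mu\ge16\ln(2048\rho d^2)$. We claim that there are a set $Q$ of $q$ tracks and an integer $\sigma\ge1$ such that

1. $q\le2d\min\{s,\mu\}$ and $q/\sigma\le8d$;
2. of the late trains and the punctual trains planned on $Q$, at most $q-\sigma$ are present at any time in $[t_0,t_1]$.

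If $\mu\ge s$, take all tracks and $\sigma=s$. Otherwise, put each track into $Q$ independently with probability $\mu/s$, and let $\sigma=\mu/4$. By Markov's inequality, $q\le2\mu d$ with probability at least $1/2$, and then the first property holds.

Call a time *bad* if fewer than $\mu/2$ tracks of $Q$ are free of punctual trains in the planned assignment. At least $s$ tracks of the station are free of them at any time. By the Chernoff bound, a fixed time is therefore bad with probability at most $e^{-\mu/8}$.

If $[t_0,t_1]$ contains a bad time, then $t_0$ is bad, or the window contains a bad enter time $h_i$ of a punctual train with $p(i)\in Q$. The events "$p(i)\in Q$" and "$h_i$ is bad" are independent, since $p(i)$ is not free at $h_i$. The window contains at most $P(L+1)$ enter times of punctual trains. Hence it contains a bad time with probability at most
$$\big(1+\mu d(L+1)\big)e^{-\mu/8}\le32\rho d^2\mu e^{-\mu/8}\le512\rho d^2e^{-\mu/16}\le\tfrac14 .$$
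So some $Q$ has the first property and no bad time in the window. The second property follows from $\mu/2-k\ge\sigma$.

Since $L\ge(9+24d)\rho$, Lemma 1 applies to the tracks in $Q$, their punctual trains and the late trains. All other trains stay on their planned tracks. Every changed train occupies a track of $Q$ for at least one time unit within the window. Thus $C^*\le qL$, which proves (a).

For (b), remove all late trains and insert them one at a time. The proof of (a) used only a feasible assignment of the punctual trains. It therefore applies to each insertion with $k=1$, with the current assignment as the plan. □

### 4.2 A quadratic lower bound

In the following instances the tracks become idle in a fixed cyclic order, except during the delay, when the order is shuffled.

**Theorem 2.** *Let $1\le k\le s$ and let $d$ be a positive multiple of 8. There is an instance with $P=ds$ tracks and $k$ late trains with identical intervals that satisfies the assumptions of Theorem 1(a) with $\rho=2$ and has $C^*\ge kd^2/256$.*

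*Proof.* Let $b=d/8$ and $n=4b$. Divide the tracks into groups $0,\dots,n-1$ of $2s$ tracks each. In the time slot $[t,t+1)$, $t\in\mathbb Z$, group $g(t)$ is idle, where
$$g(2j)=j,\qquad g(2j+1)=b+j\qquad(0\le j<b),$$
and $g(t)=t\bmod n$ for all other $t$. Each track serves one train that fills the time between two consecutive idle slots of its group. Let $k$ of the trains of group 0 that should leave at time 0 leave at time $2b$ instead. All lengths lie in $[3b,6b]$, so $\rho=2$ after scaling. At most $P-2s+k\le P-s$ trains are present at any time.

Take a feasible assignment with finitely many changes. It is also feasible for the planned intervals. In slot $t$, we *locate* a track at the group of the train that it serves according to the planned intervals, and at $g(t)$ if there is no such train. Then $2s$ tracks are located at each group. In all sufficiently early and late slots, each track is at its own group.

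At time $t$, tracks move only between $g(t-1)$ and $g(t)$, and equally many move in each direction. A track that moves from $g(t)$ to $g(t-1)$ serves a train of the former group until $t$ and a train of the latter group from $t$. At least one of these two trains is changed, and a train is counted at most twice in this way. The number of changes is therefore at least a quarter of the total number of moves.

The $k$ tracks of the late trains are located at $g(t)$ for $0\le t<2b$. For each $j<b$, they move from $j$ to $b+j$ at time $2j+1$, so at least $k$ tracks move from $b+j$ to $j$. Such a track serves one train from before time 0 until $2j+1$, and another from then until after time $2b$. It makes no other move at the times $1,\dots,2b-1$. We thus obtain $kb$ distinct tracks.

At all other times, moves are between neighbors on the cycle $\mathbb Z_n$, on which $j$ and $b+j$ have distance $b$. Each of the $kb$ tracks starts and ends at its own group, so it makes at least $b$ further moves. Hence $C^*\ge kb^2/4$. □

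**Corollary 1.** *For fixed $\rho\ge2$ and $d$ divisible by 8, the worst case of $C^*$ in Theorem 1(a) is $\Theta(kd^2)$ whenever $\log d\le k\le s$. For $k=s=1$ it is $\Theta(P^2)$.*

## 5 A Recursive Approach for Periodic Timetables

In a periodic timetable, the swaps that make room for the late train are available again in every period. However, they come in the same order, while undoing them calls for the reverse order. Undoing one swap per period can cost quadratically many changes. To do better, we first solve a sorting problem on a path.

Positions $0,\dots,n-1$ hold one token each. In a *round*, disjoint pairs of adjacent positions may swap their tokens. A position $i$ is *busy* in a round if it takes part in a swap or does not hold token $i$ at the start of the round.

**Lemma 2.** *Let $n\ge2$ and let position $i$ hold token $(i+1)\bmod n$. The tokens can be sorted with $O(\Phi(n))$ busy pairs of a position and a round.*

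*Proof.* Let $\lambda_j=2^{j(j+1)/2}$. We first construct a *$j$-exchange*. It exchanges the tokens of two positions at distance at most $\lambda_j$. Besides these two positions it uses only those between them, and it restores their tokens. It takes at most $R_j$ rounds. There are at most $A_j$ pairs of a position and a round in which the position swaps or does not hold the token that it had when the exchange began. A single swap gives $R_0=1$ and $A_0=2$.

For $j\ge1$, cut the path between the two positions into segments $1,\dots,K$ of length at most $\lambda_{j-1}$, where $K\le2^j$. Let $K'$ be the even one of $K+1$ and $K+2$. In step $i=1,\dots,K+1$, apply a $(j-1)$-exchange to the ends of segment $i$ and to the ends of segment $K'-i$, as far as these segments exist. The two segments are either disjoint or equal, and in the latter case we apply one exchange.

The two outer tokens travel to the opposite ends. The token at an inner end point of a segment is shifted once in each direction and so returns. There are $2K-1$ calls. Charging the end points of the segments for all rounds, we may take
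$$R_j=(2^j+1)R_{j-1},\qquad A_j=2^{j+1}A_{j-1}+(2^j+1)R_j .$$
Since $\prod_{i\ge1}(1+2^{-i})<3$, induction gives
$$R_j\le3\lambda_j,\qquad A_j\le(6j+2)2^j\lambda_j. \tag{1}$$

We now sort in stages $j=1,2,\dots$, as long as $\lambda_{j-1}<n$. In stage $j$, the multiples of $\lambda_{j-1}$ are *active*. At the start of the stage, each active position holds the token of the cyclically next active position, and all other positions hold their own tokens. This is true for $j=1$.

Divide the active positions into groups of at most $2^j$ consecutive ones, each starting at a multiple of $\lambda_j$. In all groups in parallel, apply $(j-1)$-exchanges to neighboring members, one after the other from right to left. Every member except the first then holds its own token. The first holds the token of the first member of the next group. This is the invariant for stage $j+1$, and after the last stage all tokens are sorted.

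Stage $j$ has at most $2n/\lambda_{j-1}$ active positions and lasts at most $2^jR_{j-1}$ rounds. By (1), its number of busy pairs is at most
$$\frac{2n}{\lambda_{j-1}}\big(A_{j-1}+2^jR_{j-1}\big)=O(nj2^j).$$
The last stage has $j<1+\sqrt{2\log n}$. Summing over the stages gives $O(\Phi(n))$. □

Now let a single train be late, with planned interval $[h,h')$ and new interval $[\tilde h,\tilde h')$. Its *additional occupation* is $J=[\max\{\tilde h,h'\},\tilde h')$.

**Theorem 3.** *Let the plan be periodic with at most $m$ trains per track and period. Let one train be late, let $J$ have length at most $\rho$, and let at least $s\ge1$ tracks be free in the plan at every time in $J$. Then $C^*=O(m\Phi(d))$, with a constant that depends only on $\rho$. The bound is achieved without moving any train that enters before $J$.*

*Proof.* We may assume $J\ne\emptyset$. The trains planned on a track form a lane, which initially holds that track as its *own*. The planned interval of the late train stays in its lane.

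*Making room.* Let $t_0$ be the start of $J$. As long as $t_{j-1}\in J$, consider the gaps $[a,b]$ with $a\le t_{j-1}<b$. There are at least $s$ of them. Choose one with the largest $b$, call its lane $v_j$, and put $t_j=b$. No gap is considered twice, and each lane has at most $\rho+1$ gaps that meet $J$. The process thus stops after $r\le(\rho+1)d$ steps.

If $\tilde h<h'$ and the lane of the late train is not $v_1$, swap it with $v_1$ at time $t_0=h'$. In all cases, then swap $v_j$ and $v_{j+1}$ at time $t_j$ for $j=1,\dots,r-1$. One track, which we call *reserved*, is handed from $v_1$ to $v_r$ and serves no train during $J$. If $\tilde h<h'$, it is the planned track of the late train. In either case we can assign the late train to it.

*The resulting permutation.* Let $H$ be the multigraph on the at most $r+1$ lanes involved, with one edge for each swap. Its degrees are at most $2\rho+3$. A track that moves to $v_j$ at time $t_j$, $j\geq1$, stays there for at least one time unit, because a train of $v_j$ enters at $t_j$. Each track other than the reserved one has therefore moved at most $\rho+2$ times.

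For every such track that is displaced, shorten its walk to a path in $H$ from its own lane to its present lane. These paths are edge-disjoint, since each swap moves the reserved track and exactly one other. Their lengths and the degrees of $H$ are bounded in terms of $\rho$. Greedy coloring thus divides the paths into $O_\rho(1)$ classes of vertex-disjoint paths.

Write each nontrivial cycle of the permutation as $u_0,\dots,u_{n-1}$, where $u_i$ holds the own track of $u_{(i+1)\bmod n}$. If the reserved track occurs in the cycle, let $u_0$ be its own lane. Then $u_i$ and $u_{i+1}$ are joined by one of our paths for every $i<n-1$.

*Restoring the plan.* After $J$, run the procedure of Lemma 2 on all cycles in parallel. By periodicity, the swaps of any matching of $H$ can be carried out in any period. The tracks at the ends of a path with $l$ edges can be exchanged by $2l-1$ swaps, going along the path and back, and this restores the inner lanes. Treating the classes one after the other, we simulate each round in $O_\rho(1)$ periods.

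During these periods, a lane holds a foreign track only if it is busy in the round or lies on a path that is used in it. Each such path has bounded length and two busy ends. At most $m$ trains enter a lane per period. Since $\Phi(n)/n$ is increasing, the number of changed trains that enter after $J$ is
$$O_\rho\Big(m\sum_{\text{cycles}}\Phi(n)\Big)=O_\rho\big(m\Phi(r+1)\big)=O_\rho\big(m\Phi(d)\big).$$
Besides the late train, at most $(r+1)(\rho+1)$ changed trains enter during $J$. □

If the disposition timetable can be run at all, some track is free in the plan at every time in $J$. So we may always take $s=1$.

**Corollary 2.** *Consider a periodic plan with $P\ge2$ tracks and at most $m$ trains per track and period. If one late train with additional occupation of length at most $\rho$ can be accommodated without knock-on delays, then $O_\rho(m\Phi(P))$ changes suffice to do so.*

## 6 A Matching Lower Bound

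### 6.1 The instances

Take groups $0,\dots,d-1$ of $s$ tracks each. Put $\tau=d-1$ if $m=1$ and $\tau=d+1$ if $m\ge2$, and let $T=m\tau+1$. The tracks of group $g$ are idle during $[g,g+1)+T\mathbb Z$. Between two idle slots, each of them serves $m$ consecutive trains of length $\tau$. One train of group 0 that should leave at time 0 leaves at time $d-1$.

Thus $J=[0,d-1)$, and $s$ tracks are free in the plan throughout $J$. After dividing time by $\tau$, the assumptions of Theorem 3 hold with $\rho=1$. For $m=1$, the plan has $s$ free tracks at all times.

Fix a feasible assignment with finitely many changes. As in Section 4.2, locate each track at the group whose train it serves according to the planned intervals, and at the idle group otherwise. Each group always has $s$ tracks. Tracks can move between two groups only when both have a gap. For $m\ge2$, the one-point gaps $g+1+j\tau$, $1\le j<m$, are distinct and lie in $[d+2,T-2]$, so they allow no moves.

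Call the connection between groups $g$ and $g+1$ the *link* $e_g$. Tracks pass $e_g$ only at the times $g+1+T\mathbb Z$, and equally many pass in each direction. For $m=1$ there is also a link $e_{d-1}$ from group $d-1$ to group 0. We think of the groups as numbered from left to right.

*Snapshot* $t$ is the time $tT+\frac12$, and *period* $t$ lies between snapshots $t$ and $t+1$. Within a period, the links are used in the order $e_0,e_1,\dots$. In particular,
$$\text{a track that passes } e_g \text{ can next pass } e_{g-1}\text{ only in a later period.} \tag{2}$$

A *run* is a sequence $e_a,\dots,e_b$ of consecutive links with $0\le a\le b\le d-2$. Its *block* consists of the groups $a+1,\dots,b$, and is empty if $a=b$. A group is *dirty* if a foreign track is located at it. A set of groups is *clean* if none of them is dirty. A track *crosses* a nonempty block if it enters through one outer link and next leaves through the other. It then also crosses every nonempty sub-block in the same direction.

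Let $n_B(t)$ be the number of dirty groups of a block $B$ at snapshot $t$. A group $g\ge1$ that is dirty at a snapshot keeps the foreign track from its previous idle slot to its next one. This accounts for $m$ changes, so
$$\text{number of changes}\ \ge\ m\sum_t n_B(t). \tag{3}$$

An *episode* consists of a nonempty block $B$ and snapshots $t_1<t_2$ such that $B$ is clean at both and is crossed in between. Its *weight* is $\sum_{t=t_1}^{t_2}\psi(n_B(t))$, where $\psi(n)=\max\{2n-1,0\}$. We use $\psi$ because of the identity
$$\psi\Big(\sum_i n_i\Big)=\sum_i\psi(n_i)+\max\big\{|\{i:n_i>0\}|-1,\,0\big\}. \tag{4}$$
Its last term lets us charge for sub-blocks that stay dirty, in addition to their own weights. Let $c(\ell)$ be the least weight of an episode whose run has $\ell$ links. We set $c(1)=0$, and $c(\ell)=\infty$ if $\ell\geq2$ and there is no such episode.

### 6.2 A recurrence for the weight

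We first show that a crossing must be compensated by crossings in the other direction.

**Lemma 3.** *The run of an episode can be split into at most two runs such that each nonempty block of these runs is crossed in both directions during the episode. Moreover, $c(\ell)\ge\ell-4$.*

*Proof.* Pair every entry of a track into $B$ during the episode with its next exit, if there is one in the episode. For a track that belongs to a group of $B$ and leaves $B$, also pair its last entry with its first exit. As $B$ is clean at $t_1$ and $t_2$, this pairs all entries and exits.

The left outer link sees as many entries as exits. Hence as many pairs enter left and exit right as enter right and exit left. Since $B$ is crossed, there is a pair of the opposite direction. If its entry precedes its exit, it is a crossing, and no split is needed.

Otherwise the pair belongs to a track of some group $z\in B$. This track first travels from $z$ out of one end of $B$, and finally from the other end back to $z$. It thus crosses the groups on either side of $z$ in the required direction. We split the run at $z$.

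By (2), a track that crosses a block leftwards is located at each of its groups at some snapshot. It makes each of them dirty, except its own group. So at least $\ell-4$ of the $\ell-1$ groups of $B$ are dirty at some snapshot of the episode. The last claim follows from $\psi(n)\ge n$. □

For positive integers $\ell_1,\dots,\ell_K$ with partial sums $D_i=\ell_1+\dots+\ell_i$ and $D_0=0$, define
$$F(\ell_1,\dots,\ell_K)=\sum_{i=1}^K2c(\ell_i)+\sum_{i=1}^{K-2}D_{i-1}.$$
Let $F^*(r)$ be the minimum of $F$ over all such sequences with sum $r$. The two sums express a trade-off. Between two opposite crossings, a part of the block either becomes clean and is paid for twice, or it stays dirty for a long time.

**Lemma 4.** *For every $\ell$ there are positive integers $r_1,\dots,r_M$ with $M\le6$ and sum $\ell$ such that $c(\ell)\ge\sum_aF^*(r_a)$.*

*Proof.* We may assume $\ell\ge2$ and $c(\ell)<\infty$. Take an episode of weight $c(\ell)$. All weights below are summed over its snapshots $t_1,\dots,t_2$. We split its run into at most six runs, and show that the block of each such run with $r$ links has weight at least $F^*(r)$. The blocks are disjoint, so the lemma then follows from (4). Runs with one link need no argument, as $F^*(1)=0$.

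Consider one of the runs from Lemma 3 with a nonempty block. Fix a leftward crossing by a track $x$ and a rightward crossing by a track $y$. Let $\xi_g$ and $\eta_g$ be the periods in which these crossings pass $e_g$ for the first time. Then $\eta_g$ is nondecreasing in $g$, and $\xi_g$ is strictly decreasing by (2). So $\eta_g-\xi_g$ is strictly increasing. Split the run according to the sign of this difference. The part where it is zero has at most one link.

Let $e_a,\dots,e_{a+r-1}$ be the positive part, and define the sets of snapshots
$$S_g=\{\xi_g+1,\dots,\eta_g\}.$$
They increase with $g$, and $|S_{a+j}|>j$. Suppose that the block of $e_g,\dots,e_h$, $g<h$, is clean at some $t\in S_g$. Track $x$ has crossed it before $t$, and track $y$ crosses it after $t$. The block thus has one episode from $t_1$ to $t$ and another from $t$ to $t_2$. Its weight is at least $2c(h-g+1)$. This bound also holds for $h=g$.

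Cut the positive part into pieces from left to right. A piece that starts at $e_g$ is the longest run $e_g,\dots,e_h$ within the part whose block is clean at some snapshot in $S_g$. Let the pieces have $\ell_1,\dots,\ell_K$ links, and write $S^i$ for the set $S_g$ at the first link of piece $i$. Then $|S^i|>D_{i-1}$.

Let $B_i$ be the block of piece $i$, extended for $i<K$ by the group between this piece and the next. The sets $B_i$ partition the block of the positive part, and $B_i$ has weight at least $2c(\ell_i)$. For $i<K$, the maximality of the piece shows that $B_i$ contains a dirty group at every snapshot in $S^i$.

Apply (4) to the sets $B_i$ at snapshot $t$. Since $S^1\subseteq S^2\subseteq\cdots$, its last term is at least $|\{i\le K-2:t\in S^i\}|$. Summing over $t$, the weight is at least
$$\sum_{i=1}^K2c(\ell_i)+\sum_{i=1}^{K-2}|S^i|\ \ge\ F^*(r).$$

For the negative part, use $S_g=\{\eta_g+1,\dots,\xi_g\}$ and cut from right to left. A block whose right outer link is $e_g$ is crossed by $y$ before, and by $x$ after, every snapshot in $S_g$. The rest of the argument is the same. □

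### 6.3 Solving the recurrence

**Lemma 5.** *There are absolute constants $\kappa>0$ and $\ell_0$ such that $c(\ell)\ge\kappa\Phi(\ell)$ for all $\ell\ge\ell_0$.*

*Proof.* We use Lemma 4 in two inductions. The first supplies the starting point for the second.

Suppose that $c(\ell)\ge\alpha\ell-\beta$ for all $\ell$, where $\alpha,\beta\ge1$. Consider $F(\ell_1,\dots,\ell_K)$ with $D_K=r$. The indices with $D_i\le2\beta$ contribute at least 0, and their $\ell_i$ sum to at most $2\beta$. An index $i\le K-2$ with $D_{i-1}\ge2\beta$ contributes at least $2\alpha\ell_i$. At most three indices remain, and each contributes at least $2\alpha\ell_i-2\beta$. Hence $F^*(r)\ge2\alpha r-10\alpha\beta$, and Lemma 4 gives
$$c(\ell)\ge2\alpha\ell-60\alpha\beta .$$
Starting from $c(\ell)\ge\ell-4$, we obtain $c(\ell)\ge2^j\ell-2^{j^2/2+6j+2}$ for all $j\ge0$. With $j=\lfloor\sqrt{\log\ell}\rfloor$, this exceeds $\ell\ln\ell$ for all large $\ell$. So there is an absolute constant $\gamma_0\ge1$ with $c(\ell)\ge\ell\ln(\ell/\gamma_0)$ for all $\ell\ge1$.

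Now suppose that $c(\ell)\ge\alpha\ell\ln(\ell/\gamma)$ for all $\ell$, where $\alpha\ge1$. The inequality $z\ge1+\ln z$ with $z=D_i/(2\alpha\ell_i)$ gives
$$2c(\ell_i)+D_i\ \ge\ 2\alpha\ell_i\Big(1+\ln\frac{D_i}{2\alpha\gamma}\Big).$$
Furthermore,
$$\sum_{i=1}^{K-2}D_{i-1}\ge\sum_{i=1}^KD_i-3r,\qquad \sum_{i=1}^K\ell_i\ln D_i\ge\int_0^r\ln z\,dz=r\ln r-r .$$
Together with $3\le2\alpha\ln5$, these inequalities yield
$$F^*(r)\ \ge\ 2\alpha r\ln\frac r{2\alpha\gamma}-3r\ \ge\ 2\alpha r\ln\frac r{10\alpha\gamma}.$$
By convexity, $\sum_ar_a\ln r_a\ge\ell\ln(\ell/6)$ in Lemma 4. Hence $c(\ell)\ge2\alpha\ell\ln\big(\ell/(60\alpha\gamma)\big)$. Starting from $\alpha=1$ and $\gamma=\gamma_0$, we get
$$c(\ell)\ \ge\ 2^j\ell\,\ln\frac{\ell}{\gamma_0\,2^{j^2/2+6j}}\qquad\text{for all } j\ge0. \tag{5}$$

Let $u=\sqrt{2\log\ell}$ be large and put $j=\lfloor u\rfloor-7$. Then $j^2/2+6j\le(u-1)^2/2=\log\ell-u+\frac12$. So (5) gives
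$$c(\ell)\ \ge\ 2^{u-8}\,\ell\,\big(u-\tfrac12-\log\gamma_0\big)\ln2=\Omega(\Phi(\ell)).$$
This proves the lemma. □

**Theorem 4.** *For all $s,m\ge1$ and all sufficiently large integers $d$, there is an instance with $P=ds$ tracks and equal planned occupation times that satisfies the assumptions of Theorem 3 with $\rho=1$ and has $C^*=\Omega(m\Phi(d))$. The constants are absolute.*

*Proof.* Take the instance of Section 6.1 and any feasible assignment with finitely many changes. The track of the late train is located at group $g$ during $(g,g+1)$ for $g=0,\dots,d-2$. It therefore crosses the block of $e_0,\dots,e_{d-3}$. This block is clean at all sufficiently early and late snapshots, so we have an episode. By (3) and $\psi(n)\le2n$, there are at least $m\,c(d-2)/2$ changes. Lemma 5 completes the proof. □

**Corollary 3.** *For every fixed $\rho\ge1$ and large integer $d$, the worst case of $C^*$ under the assumptions of Theorem 3 is $\Theta(m\Phi(d))$.*

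For $m=1$ we can also use $d/2$ groups of $2s$ tracks. At least $s$ tracks are then free at all times, even counting the late train, and the lower bound is still $\Omega(\Phi(d))$. This gives the last row of Table 1.

## 7 Conclusion and Further Research

We have bounded the number of platform track changes that are needed to avoid knock-on delays at a station with interchangeable tracks and comparable occupation times. If a fixed fraction of the tracks is always free, a constant number of changes per late train suffices. As this fraction $1/d$ tends to zero, the worst case for one late train grows like $d^2$, up to a logarithmic factor. For periodic timetables with a bounded number of trains per track and period, it grows like $\Phi(d)=d^{1+o(1)}$. These are asymptotic results, and their constants are too large to predict the budgets observed in practice.

Two questions remain open. For one late train in an arbitrary timetable, our bounds $\Omega(d^2)$ and $O(d^2\log d)$ do not match when $s$ is large. The logarithm arises because one sample of tracks must have spare capacity throughout the repair, and it might be avoided by renewing the sample over time. For periodic timetables, Theorem 3 covers a single late train. It cannot simply be iterated, because the assignment is not periodic while a repair is under way. The cost of several overlapping repairs is therefore still to be determined.
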